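# The optimal memory–error trade-off for retrieving smoothly perturbed statistical databases online in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choromanski, Rostamizadeh and Syed showed that an adversary with $O(\log T)$ bits of memory, who sees one threshold bit of each perturbed answer, can answer $T$ random linear queries from a $d$-dimensional space with average error $\tilde O(1/\sqrt T)$. We determine how far this can be improved. Fix the dimension, a query distribution that spans the query space, and a bounded noise density whose score has a finite third moment. For randomized learners with $S$ memory states that know $T$ and the current round number, the optimal expected average error is
$$\Theta\big(T^{-1/2}+S^{-1/d}+T^{-1/3}S^{-1/(3d+3)}\big).$$
In particular, error $O(1/\sqrt T)$ requires $\frac{d+1}{2}\log_2T-O(1)$ bits. Up to an additive constant, this many bits suffice even without the round number. When only the final estimate is evaluated, $\frac d2\log_2T+O(1)$ bits suffice for a learner that knows the round number. Being evaluated while learning thus costs a factor $\sqrt T$ in the number of states.

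## 1 Introduction

Reconstruction attacks show that noisy answers to many queries can reveal a database [6]. To judge how dangerous such attacks are, one wants to know how weak the attacker may be. Choromanski, Rostamizadeh and Syed [5] considered a very weak one. It does not choose the queries, which come from an unknown distribution on a $d$-dimensional space. It learns only whether each perturbed answer exceeds a threshold of its choice. It has no training period, so every inaccurate answer counts. For suitable query distributions, their *OnlineBisection* algorithm still has average error $\tilde O(1/\sqrt T)$ and uses $O(\log T)$ bits.

This paper finds the best error for every memory budget. Two obstacles are familiar. With $T$ smoothly perturbed observations the error is $\Omega(T^{-1/2})$, and with $S$ states it is $\Omega(S^{-1/d})$, because the estimate has to be stored. They suggest that $\frac d2\log_2T$ bits should suffice. We show that there is a third obstacle, of order $T^{-1/3}S^{-1/(3d+3)}$, and that the three together determine the error up to a constant factor. The lower bound also holds for ordinary online linear regression, where the whole noisy value is revealed after each prediction.

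The closest earlier result is due to Wu, Wang and Deng [10]. They estimate a Gaussian mean with $S$ states and a public round number, and evaluate only the final estimate. In fixed dimension their optimal squared error is $\Theta(T^{-1}+S^{-2/d})$, so only the two familiar obstacles appear. Their algorithm uses a modular counter to find the digits of the mean from fine to coarse. Our subroutine *Rebuild* and its error analysis adapt that method. It cannot be used online by itself, because it knows nothing about the leading digits until it is nearly finished.

For machines with no access to the round number and an unlimited stream, Leighton and Rivest [9] showed that the bias of a coin has optimal squared error $\Theta(1/S)$. Berg, Ordentlich and Shayevitz attained this deterministically [1] and survey the area in [2]. With the round number available, Braverman, Garg and Woodruff [3] proved that detecting bias $T^{-1/2}$ needs polynomially many states. Braverman, Garg and Zamir [4] showed that this need begins at bias $T^{-1/3}$, and the same exponent $1/3$ appears in our Lemma 2. These testing problems can be solved with $O(\sqrt T)$ states, no more than our estimate already occupies. Our task is to prove that online the cost of counting *multiplies* the cost of storage, although by [10] it does not do so in batch. We know of no earlier bound of this kind.

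The lower bound rests on the following observation. A good online learner spends almost all its time in states that answer accurately for the true database, and for a typical database such states are few. We bound the sensitivity to the data that any $m$ round–state pairs can provide by $O(m^{1/3})$, however large the rest of the machine is. The matching algorithm makes room for its counter by temporarily forgetting the middle digits of its estimate. It also uses the leading digits to decide *when* to count, so that the round number stores those digits for it.

We regard the dimensions, the query distribution and the noise as fixed. Constants may depend on them, but never on $S$ or $T$.

## 2 Model description and main result

In [5] the database is $w^*\in[0,1]^D$, and the queries lie in $[0,1]^D\cap\mathcal U$ for a known $d$-dimensional subspace $\mathcal U$. Only the projection of $w^*$ onto $\mathcal U$ matters. We use orthonormal coordinates in $\mathcal U$ and divide queries by $\sqrt D$, the projected database by $4\sqrt D$, and answers and noise by $4D$.

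The unknown vector $w$ then lies in a set $\mathcal W\subset\mathbb R^d$ with nonempty interior, and $\|w\|_2\le\frac14$. The queries $q^1,\dots,q^T$ are drawn independently from a distribution $\mathcal D$ on the unit ball. We assume throughout that they span the space:
$$\mathbb E[qq^{\top}]\succeq\lambda I\quad\text{for some }\lambda>0.$$
The noise variables $\mathcal E^t$ are i.i.d. and independent of the queries. Given a threshold $\theta^t$, the oracle returns $b^t=\mathbf 1\{w\cdot q^t+\mathcal E^t>\theta^t\}$.

**Definition 1.** An *$S$-state learner* begins round $t$ in a state $s_t\in\{1,\dots,S\}$, with $s_1$ fixed. From $t,s_t,q^t$ and fresh randomness it chooses $\theta^t$. From these and $b^t$ it chooses an answer $z^t$ and the state $s_{t+1}$. The rules are measurable and may depend on $T$. The learner is *clock-free* if they do not depend on $t$. Its *error* is
$$\sup_{w\in\mathcal W}\ \mathbb E_w\,\frac1T\sum_{t=1}^T|z^t-w\cdot q^t|.$$

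Thus memory means the $\log_2S$ bits carried between rounds. Computation within a round is free, and past answers cannot be read back.

**Definition 2.** The noise is *regular* if it has an absolutely continuous density $\rho$ on $\mathbb R$ whose score $\xi=-\rho'/\rho$ satisfies $J:=(\mathbb E|\xi(\mathcal E)|^3)^{1/3}<\infty$.

Gaussian and Laplace noise are regular. So is the bounded noise with density proportional to $(u^2-x^2)_+^3$, which meets the assumptions of [5]. The lower bound needs some condition on the noise: with no noise, $d=1$ and $q=1$, binary search has error $O(1/S+1/T)$.

**Theorem 1.** *Let $\Psi(S,T)=T^{-1/2}+S^{-1/d}+T^{-1/3}S^{-1/(3d+3)}$. The following hold for all $S,T\ge1$.*

*(a) If the noise is regular, every $S$-state learner has error at least $c\,\Psi(S,T)$, where $c>0$ depends only on $\mathcal W,\mathcal D$ and $J$. This holds even if the learner knows $\mathcal D$ and $\rho$, and even if $s_{t+1}$ may depend on the whole value $w\cdot q^t+\mathcal E^t$.*

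*(b) If the noise has mean zero and $|\mathcal E|\le u$, some $S$-state learner has error at most $C\,\Psi(S,T)$. The constant $C$ depends only on $d,\lambda,u$, and the learner needs no other knowledge of $\mathcal D$ or the noise.*

A known nonzero mean can be absorbed into the thresholds. For bounded regular noise there are therefore three regimes.

| Number of states | Order of the optimal error |
|---|---|
| $S\le T^{d(d+1)/(2d+3)}$ | $S^{-1/d}$ |
| $T^{d(d+1)/(2d+3)}\le S\le T^{(d+1)/2}$ | $T^{-1/3}S^{-1/(3d+3)}$ |
| $S\ge T^{(d+1)/2}$ | $T^{-1/2}$ |

The last regime can be reached without the round number.

**Theorem 2.** *Under the assumptions of Theorem 1(b), some clock-free learner with $O(T^{(d+1)/2})$ states has error $O(T^{-1/2})$.*

The following corollary compares the online and batch settings.

**Corollary 1.** *Let the noise be bounded, regular and of mean zero. A learner with error at most $L/\sqrt T$ uses at least*
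$$\tfrac{d+1}2\log_2T-3(d+1)\log_2L-O(1)$$
*bits. In contrast, a learner with the round number and $\frac d2\log_2T+O(1)$ bits can output, after $T$ rounds, a vector $x$ with $\mathbb E\|x-w\|_2=O(T^{-1/2})$.*

So the rate $\tilde O(1/\sqrt T)$ needs $\frac{d+1}2\log_2T-O(\log\log T)$ bits. This covers high-probability guarantees such as that of [5]. Once answers are clipped to $[-1,1]$, a failure probability of $O(T^{-1/2})$ adds only $O(T^{-1/2})$ to the expected error.

## 3 The Algorithm

Let $\operatorname{rnd}(a)$ be a random integer in $\{\lfloor a\rfloor,\lceil a\rceil\}$ with mean $a$. The *digits* of $x_i\in[-\frac12,\frac12)$ are the binary digits of $x_i+\frac12$, padded with zeros. The vector $[x]_a$ keeps the first $\max(a,0)$ digits of each coordinate, so $\|[x]_a-x\|_\infty\le2^{-a}$. When no threshold is specified, the oracle's bit is ignored. Every algorithm stops when the stream ends.

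> **Algorithm 1 – *ForgetAndRebuild*$(K,r)$**
>
> Set $x=0$ and run epochs $k=0,\dots,K$. Epoch $k$ consists of slots $0,\dots,2^r-1$, each as long as one run of *Rebuild*$(k)$. In each epoch:
> 1. Wait for the slot numbered by the first $r$ digits of $x_1$. Meanwhile answer $x\cdot q$.
> 2. In that slot run *Rebuild*$(k)$. During its level $j$, keep only $[x]_{j-r}$ of the old estimate and answer $[x]_{j-r}\cdot q$.
> 3. Replace $x$ by the output, and answer $x\cdot q$ until the epoch ends.
>
> After epoch $K$, keep answering $x\cdot q$.

The levels run from fine to coarse. While the new estimate grows from its last digit, the old one is erased $r$ digits ahead of it, and the counter lives in the gap. The answers get worse from level to level, but the levels get shorter faster.

> **Algorithm 2 – *Rebuild*$(k)$**
>
> Set $y=0\in\mathbb R^d$. For levels $j=k,k-1,\dots,0$:
> 1. Put $m=2^{\lfloor(k-j)/4\rfloor}$ and $n=m4^j$. The level consists of turns $0,\dots,m-1$, each of $2dn$ rounds. Do nothing except in turn $2^{k+1}y_1\bmod m$.
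> 2. In that turn, for $i=1,\dots,d$, run *Measure*$(i,n)$, storing its sum $X$ only modulo $m2^j$. This determines $X/n$ modulo $2^{-j}$. Replace $y_i$ by whichever of $y_i$ and $y_i+2^{-j-1}$ is closer to $X/n$ on the circle $\mathbb R/2^{-j}\mathbb Z$, breaking ties arbitrarily.
>
> Output the vector $x\in[-\frac12,\frac12)^d$ congruent to $y$ modulo $1$.

A modular counter needs a number of terms that is known in advance. Our samples of $w_i$ take a random time to produce, so we truncate and reweight them.

> **Algorithm 3 – *Measure*$(i,n)$**
>
> Set $X=0$. For $a=1,\dots,n$, reserve a window of $\lfloor\sqrt{n/a}\rfloor$ rounds and start *Sample*$(i)$ in it. If it returns $Z$ in the $l$-th round of the window, add $\operatorname{rnd}(nZ/\lfloor n/l^2\rfloor)$ to $X$. If the window ends first, abandon the call. Pad the total length to $2n$ rounds.

The windows fit because $\sum_{a\le n}\sqrt{n/a}\le2n$.

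The sampler must be unbiased without knowing $\mathcal D$. It combines three classical devices: a uniformly random threshold, Kaczmarz-type steps, and the absorbing random walk of von Neumann and Ulam [7]. Put $\gamma=\lambda/8$ and $A=u+1$. Fix a finite set $\mathcal N$ of unit vectors that includes the basis vectors and whose convex hull contains the centered ball of radius $(1-\lambda/4)/(1-\gamma)<1$.

> **Algorithm 4 – *Sample*$(i)$**
>
> Let $g$ be the $i$-th basis vector. On a query $q$ with $(g\cdot q)^2<\lambda/2$, do nothing. On any other query:
> - with probability $\gamma$, use a threshold uniform on $[-A,A]$, receive $b$, and return $Z=(g\cdot q)A(2b-1)/\gamma$;
> - otherwise, replace $g$ by a random element of $\mathcal N$ with mean $(g-(g\cdot q)q)/(1-\gamma)$.

The learner of Theorem 2 is a bisection in the spirit of [5] that shares one counter among all coordinates. Put $B=A/\gamma$ and $H=B+3$. For $|c|\le1$, the sequential test *Compare*$(i,c,N)$ starts a counter at $0$. It repeatedly obtains $Z$ from *Sample*$(i)$ and adds $\operatorname{rnd}(Z-c)$ plus an independent fair sign. Once the counter has absolute value at least $N$, the test returns its sign.

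> **Algorithm 5 – *ClockFreeBisection***
>
> Set $x=0$ and $K=\lceil\frac12\log_2T\rceil$. Always answer $x\cdot q$.
>
> In phase $k=1,\dots,K$, put $N_k=\lceil2H^2\rceil(K-k+1)2^k$. For $i=1,\dots,d$, obtain $\sigma_\pm$ from *Compare*$(i,x_i\pm2^{-k-1},N_k)$, and then add $2^{-k-1}(\sigma_++\sigma_-)$ to $x_i$.

## 4 Theoretical analysis

We state six lemmas and derive the theorems from them. The lemmas are proved in the Appendix.

Fix a learner. A *node* is a pair $v=(t,s)$, so there are $ST$ nodes. For each $w\in\mathbb R^d$, the nodes $V_t=(t,s_t)$ form a Markov chain. Let $\pi_w(v)$ be the probability of visiting $v$. Let $e_v(w)$ be the expected value of $|z^t-w\cdot q^t|$ when round $t$ is played from state $s$, and put
$$G_v(\delta)=\{w\in\mathbb R^d:e_v(w)\le\delta\}.$$
The first lemma says that a node answers well for few databases.

**Lemma 1.** *There is a constant $C_1$, depending only on $\mathcal D$, such that for all $v$ and $\delta>0$ the set $G_v(\delta)$ has volume at most $C_1\delta^d$ and meets each line parallel to the first axis in a set of length at most $C_1\delta$.*

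The next lemma is the core of the lower bound. Nodes in an arbitrary set $U$ are charged by their number, and the other nodes by the time spent in them. Here $\|\Delta\|_p=(\mathbb E|\Delta|^p)^{1/p}$.

**Lemma 2.** *Let $V_1,\dots,V_n$ be a Markov chain on disjoint finite layers, with visit probabilities $\pi(v)$. Let $f$ map the last layer to $[0,1]$, and let $h(v)$ be the expectation of $f(V_n)$ for the chain started at $v$. For $v$ in layer $t<n$, let $\Delta_v=h(V_{t+1})-h(v)$ for that chain. Then for every set $U$ of nodes, with sums over the layers $t<n$,*
$$\sum_v\pi(v)\|\Delta_v\|_{3/2}\le|U|^{1/3}+\Big(\sum_{v\notin U}\pi(v)\Big)^{1/2}.$$

This limits how quickly the law of the state can vary with $w$. Write $\partial_1=\partial/\partial w_1$.

**Lemma 3.** *If the noise is regular, each $\pi_w(v)$ is continuously differentiable in $w$. For every $w$, every round $n$, every $[0,1]$-valued function $f$ on the set $\mathcal V_n$ of nodes of that round, and every set $U$ of nodes,*
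$$\sum_{v\in\mathcal V_n}f(v)\,\partial_1\pi_w(v)\le J\Big[\,|U|^{1/3}+\Big(\sum_{v\notin U}\pi_w(v)\Big)^{1/2}\Big].$$

The remaining lemmas use the assumptions of Theorem 1(b), and their constants depend only on $d,\lambda,u$. Every subroutine reads fresh rounds, so its guarantee also holds conditionally on the history before the call.

**Lemma 4.**

*(i) Sample$(i)$ is well defined, with $|Z|\le B$ and $\mathbb EZ=w_i$. Its duration $\zeta$ satisfies $\mathbb P(\zeta>l)\le(1-\lambda^2/16)^l$ for integers $l\ge0$.*

*(ii) The sum $X$ in Measure$(i,n)$ satisfies $\mathbb E|X/n-w_i|^{16}=O(n^{-8})$.*

*(iii) Compare$(i,c,N)$ takes $O(N^2)$ rounds in expectation. If $w_i\ne c$, it returns the sign of $w_i-c$ except with probability at most $\exp(-2|w_i-c|N/H^2)$.*

**Lemma 5.** *The output of Rebuild$(k)$ satisfies $\mathbb E\|x-w\|_2=O(2^{-k})$.*

**Lemma 6.** *Rebuild$(k)$ can be run with $O(2^{dk})$ states, and Algorithm 1 with $O(2^{dK}+2^{(d+1)(K-r)})$ states. Algorithm 5 can be run clock-free with $O(2^{(d+1)K})$ states.*

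**Proof of Theorem 1(a).** Suppose the error is at most $\epsilon$, where $\epsilon>0$. Fix a continuously differentiable probability density $\varphi$ with compact support in $\mathcal W$. Then
$$\int\varphi(w)\sum_v\pi_w(v)e_v(w)\,dw\le\epsilon T.\tag{1}$$
Some round $n$ contributes at most $\epsilon$ to this sum. By Markov's inequality,
$$\sum_{v\in\mathcal V_n}\int_{G_v(2\epsilon)}\varphi(w)\pi_w(v)\,dw\ge\frac12.\tag{2}$$
By Lemma 1, the left side is at most $SC_1(2\epsilon)^d\|\varphi\|_\infty$. Hence $\epsilon=\Omega(S^{-1/d})$.

Next we turn accuracy into sensitivity by integrating by parts, as in the van Trees inequality [8]. For $v\in\mathcal V_n$ define
$$f_v(w)=\frac1{2C_1\epsilon}\int_{w_1}^\infty\mathbf 1\{(x,w_2,\dots,w_d)\in G_v(2\epsilon)\}\,dx.$$
Lemma 1 gives $0\le f_v\le1$. The function $f_v$ is Lipschitz in $w_1$, and $\partial_1f_v=-\mathbf 1_{G_v(2\epsilon)}/(2C_1\epsilon)$ almost everywhere. So (2) gives
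$$\frac1{4C_1\epsilon}\le-\sum_{v\in\mathcal V_n}\int\varphi\,\pi_w(v)\,\partial_1f_v\,dw
\le\|\partial_1\varphi\|_1+\int\varphi\sum_{v\in\mathcal V_n}f_v(w)\,\partial_1\pi_w(v)\,dw.$$

If $\epsilon\ge1/(8C_1\|\partial_1\varphi\|_1)$ we are done, because $\Psi\le3$. Otherwise the last integral is at least $1/(8C_1\epsilon)$. Apply Lemma 3 separately at each $w$, with $f(v)=f_v(w)$ and a set $U_w$ that may depend on $w$. With $c_1=1/(8C_1J)$, Jensen's inequality gives
$$\frac{c_1}\epsilon\le\Big(\int\varphi\,|U_w|\,dw\Big)^{1/3}+\Big(\int\varphi\sum_{v\notin U_w}\pi_w(v)\,dw\Big)^{1/2}.\tag{3}$$
The choice $U_w=\emptyset$ yields $\epsilon\ge c_1T^{-1/2}$.

Now choose $U_w=\{v:e_v(w)\le\delta\}$. By Lemma 1, the first integral in (3) is at most $C_2ST\delta^d$, where $C_2=C_1\|\varphi\|_\infty$. By (1), the second is at most $\epsilon T/\delta$. Taking $\delta=4\epsilon^3T/c_1^2$ makes the second term of (3) at most $c_1/(2\epsilon)$. Therefore
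$$\Big(\frac{c_1}{2\epsilon}\Big)^3\le C_2\,ST\Big(\frac{4\epsilon^3T}{c_1^2}\Big)^d.$$
This says $S(\epsilon^3T)^{d+1}=\Omega(1)$, that is, $\epsilon=\Omega(T^{-1/3}S^{-1/(3d+3)})$. The three bounds together prove the claim. The proofs of Lemmas 1 and 3 allow the stronger learners named in the theorem. ∎

**Proof of Theorem 1(b).** Level $j$ of *Rebuild*$(k)$ lasts $\tau_j=2dm^24^j\le2d\,2^{(k-j)/2}4^j$ rounds. Summing geometric series gives
$$\sum_{j=0}^k\tau_j=\Theta(4^k),\qquad\sum_{j=0}^k\tau_j2^{-j}=O(2^k).\tag{4}$$

For the analysis, extend the stream if necessary so that all epochs finish. This can only increase the cumulative error. Let $x$ and $x'$ be the estimates before and after epoch $k$. The cumulative error in that epoch is at most
$$2^r\Big(\sum_j\tau_j\Big)\big(\|x-w\|_2+\|x'-w\|_2\big)+\sqrt d\sum_j\tau_j2^{r-j}.$$
The last term pays for the forgotten digits, which affect only one slot. By Lemma 5 and (4), the expectation is $O(2^{r+k})$. Each round after epoch $K$ has expected error $O(2^{-K})$. So Algorithm 1 has error
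$$O\big(2^{r+K}/T+2^{-K}\big).\tag{5}$$

Put $\epsilon=C_0\Psi(S,T)$ for a large constant $C_0\ge1$. If $\epsilon\ge1$, always answer $0$. Otherwise, since $\epsilon^2T\ge1$, there are integers $K,r\ge0$ with
$$1/\epsilon\le2^K<2/\epsilon,\qquad\epsilon^2T\le2^r<2\epsilon^2T.$$
Then (5) is $O(\epsilon)$. By Lemma 6, the number of states is
$$O\big(\epsilon^{-d}+(\epsilon^3T)^{-(d+1)}\big)=O(C_0^{-d}S),$$
with an implied constant independent of $C_0$. This is at most $S$ when $C_0$ is large enough. ∎

**Proof of Theorem 2.** Lemma 6 bounds the number of states. Say that a test in phase $k$ *fails* if $|w_i-c|\ge2^{-k-1}$ and it returns the wrong sign. By Lemma 4(iii), this has probability at most $e^{-2(K-k+1)}\le4^{k-K}$.

Write $\ell=2^{-k}$. Suppose that $|x_i-w_i|\le2\ell$ at the start of phase $k$ and that neither test for coordinate $i$ fails. We claim that $|x_i-w_i|\le\ell$ afterwards. By symmetry assume $w_i\ge x_i$. Then $\sigma_-=1$, so the new coordinate is $x_i$ or $x_i+\ell$. If $w_i<x_i+\ell$, both are within $\ell$ of $w_i$. Otherwise $\sigma_+=1$, and the new coordinate $x_i+\ell$ is again within $\ell$ of $w_i$.

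Let $R_k$ be the value of $\|x-w\|_\infty$ after $k-1$ phases. If no test has failed by then, $R_k\le2^{1-k}$. If the first failure was in phase $j<k$, then $R_k\le2^{1-j}+\sum_{l\ge j}2^{-l}=2^{2-j}$. Hence, for $k\le K+1$,
$$\mathbb ER_k\le2^{1-k}+\sum_{j\le K}2d\,4^{j-K}2^{2-j}=O(2^{-k}).$$

In phase $k$ each answer has error at most $\sqrt d\,(R_k+2^{-k})$. Given the past, the phase has expected length $O(N_k^2)$. The expected cumulative error is therefore
$$O\Big(\sum_{k\le K}2^k(K-k+1)^2+T2^{-K}\Big)=O(\sqrt T).\qquad∎$$

## 5 Conclusions

For fixed dimension, spanning queries and bounded regular noise, we found the optimal expected error of online retrieval for every number of states, up to a constant factor. The rate $1/\sqrt T$ cannot be improved, and attaining it costs $\frac{d+1}2\log_2T+O(1)$ bits. With the $\Theta(T^{d/2})$ states that suffice in batch, the best online error has order $T^{-1/2+1/(6d+6)}$. Replacing perturbed answers by threshold bits changes the trade-off only by constants.

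Our algorithms are randomized, need a valid bound $\lambda$, and are analyzed in expectation. We have not optimized the dependence on $d$, $D$ or $\lambda$. For clock-free learners we determined the memory needed for error $O(1/\sqrt T)$, but not the optimal error with less memory.

## Appendix

### A Analysis of the memory usage (proof of Lemma 6)

A learner that knows $t$ may number its configurations anew in each round. So it suffices to count the configurations that can occur in one given round.

*Rebuild.* The round determines the level, the turn, the coordinate, the window and the position in the window. During level $j$, each $2^{k+1}y_i$ is an integer in $[0,2^{k-j+1})$. An update adds $0$ or $2^{k-j}$ to this integer. Since $m$ divides $2^{k-j}$, the update does not change the selected turn.

Of the $2^{d(k-j+1)}$ vectors $y$ in this range, exactly a fraction $1/m$ select the current turn. Only these carry a counter, which has $m2^j$ values, and a sampler, which has $O(1)$ states. Thus level $j$ has
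$$O\big(2^{d(k-j)+j}\big)\tag{6}$$
configurations. This is $O(2^{dk})$.

*Algorithm 1.* A three-valued flag records whether the learner is before, in or after its slot. Outside its slot it stores only $x$, which has $O(2^{dK})$ values.

Inside its slot, the round determines $k$, $j$ and the slot number. The learner keeps $a=\max(j-r,0)$ digits of each old coordinate. The first $\min(a,r)$ digits of $x_1$ must agree with the slot number, so they contribute nothing to the count. By (6), there are $O(2^E)$ configurations, where
$$E=da-\min(a,r)+d(k-j)+j=
\begin{cases}
dk-(d-1)j,&j\le r,\\
dk-(d-1)r,&r<j\le2r,\\
dk+j-(d+1)r,&j>2r.
\end{cases}$$
The first two values are at most $dK$. The third is at most $(d+1)(K-r)$.

*Algorithm 5.* In phase $k$ the state consists of $x\in2^{-k}\mathbb Z^d\cap[-1,1]^d$, a counter with fewer than $2N_k$ values, and $O(1)$ further values for the coordinate, the test, the earlier sign and the sampler. Use disjoint sets of states for the different phases and for the period after them. The total is
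$$O\Big(2^{dK}+\sum_{k\le K}2^{(d+1)k}(K-k+1)\Big)=O(2^{(d+1)K}).\qquad∎$$

### B Proof of Lemma 1

Fix $v$. Given the query and the learner's fresh randomness, the answer is one of two numbers $z_0,z_1$, according to the oracle's bit. Neither number depends on $w$, and
$$\mathbb E\min_b|z_b-w\cdot q|\le e_v(w).$$

Take $d$ independent copies $(q^i,z_0^i,z_1^i)$. Since $\mathcal D$ spans $\mathbb R^d$, there are $\beta,p>0$, depending only on $\mathcal D$, such that $|\det(q^1,\dots,q^d)|\ge\beta$ with probability at least $p$. On this event let
$$F=\Big\{w:\min_b|z_b^i-w\cdot q^i|\le2d\delta/p\ \text{ for all }i\Big\},$$
and otherwise let $F=\emptyset$.

By a linear change of variables, $\operatorname{vol}F\le(8d\delta/p)^d/\beta$. By Markov's inequality and a union bound, each $w\in G_v(\delta)$ belongs to $F$ with probability at least $p-d\cdot p/(2d)=p/2$. Fubini's theorem gives
$$\frac p2\operatorname{vol}G_v(\delta)\le\mathbb E\operatorname{vol}F\le\frac{(8d\delta/p)^d}\beta.$$

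For a line parallel to the first axis, repeat the argument on that line with one copy. The determinant condition becomes $|q_1|\ge\beta'$, which has positive probability for some $\beta'>0$ because $\mathbb Eq_1^2\ge\lambda$. ∎

### C Proof of Lemma 2

The process $M_t=h(V_t)$ is a martingale with values in $[0,1]$. Its increments are orthogonal, so
$$\sum_v\pi(v)\,\mathbb E\Delta_v^2\le1.\tag{7}$$

Let $V'_t$ be an independent copy of the chain, and put $M'_t=h(V'_t)$. By Jensen's inequality,
$$\mathbb E\big[\,|M_{t+1}-M'_{t+1}|\ \big|\ V_t,V'_t\big]-|M_t-M'_t|\ge0.$$
On the event $V_t=V'_t=v$, which has probability $\pi(v)^2$, the left side equals $\mathbb E|\Delta_v-\Delta'_v|$ for an independent copy $\Delta'_v$. This is at least $\mathbb E|\Delta_v|$, because $\mathbb E\Delta'_v=0$. Taking expectations and summing over $t$ gives
$$\sum_v\pi(v)^2\,\mathbb E|\Delta_v|\le\mathbb E|M_n-M'_n|\le1.\tag{8}$$

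Two applications of the Cauchy–Schwarz inequality, followed by (7) and (8), give
$$\sum_v\pi(v)^{3/2}\,\mathbb E|\Delta_v|^{3/2}\le\sum_v\big(\pi(v)^2\,\mathbb E|\Delta_v|\big)^{1/2}\big(\pi(v)\,\mathbb E\Delta_v^2\big)^{1/2}\le1.$$
The left side is $\sum_v(\pi(v)\|\Delta_v\|_{3/2})^{3/2}$. Hölder's inequality therefore yields
$$\sum_{v\in U}\pi(v)\|\Delta_v\|_{3/2}\le|U|^{1/3}.$$

For the other nodes use $\|\Delta_v\|_{3/2}\le\|\Delta_v\|_2$, the Cauchy–Schwarz inequality and (7):
$$\sum_{v\notin U}\pi(v)\|\Delta_v\|_2\le\Big(\sum_{v\notin U}\pi(v)\Big)^{1/2}.\qquad∎$$

### D Proof of Lemma 3

Let $\kappa(v'\mid v,q,y)$ be the probability of moving from $v$ to $v'$ when the query is $q$ and the perturbed value is $y$. It does not depend on $w$, and it may depend on $y$ in any way. The transition probabilities are
$$P_w(v,v')=\mathbb E_q\int\kappa(v'\mid v,q,y)\,\rho(y-w\cdot q)\,dy.$$

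We have $\rho'=0$ almost everywhere on $\{\rho=0\}$, so $\int|\rho'|=\mathbb E|\xi(\mathcal E)|\le J$. Hence $a\mapsto\rho(\cdot-a)$ is a continuously differentiable map into $L^1$ with bounded derivative. It follows that $P_w$ and $\pi_w$ are continuously differentiable, and that for the chain started at $v=(t,s)$,
$$\partial_1P_w(v,v')=\mathbb E_w\big[q_1^t\,\xi(\mathcal E^t)\,\mathbf 1\{V_{t+1}=v'\}\big].$$

Define $h$ and $\Delta_v$ as in Lemma 2 for the given $w$ and $f$. Differentiate the product of transition matrices that defines $\pi_w$, and use $\sum_{v'}\partial_1P_w(v,v')=0$. This gives
$$\sum_{v\in\mathcal V_n}f(v)\,\partial_1\pi_w(v)=\sum_{t<n}\sum_{v\in\mathcal V_t}\pi_w(v)\sum_{v'}\partial_1P_w(v,v')\big(h(v')-h(v)\big).$$
The innermost sum equals $\mathbb E_w[q_1^t\,\xi(\mathcal E^t)\,\Delta_v]$. Since $|q_1^t|\le1$, Hölder's inequality bounds it by $J\|\Delta_v\|_{3/2}$. Lemma 2 completes the proof. ∎

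### E Proof of Lemma 4

(i) If $\|g\|_2=1$ and $(g\cdot q)^2\ge\lambda/2$, then
$$\|g-(g\cdot q)q\|_2^2=1-(g\cdot q)^2(2-\|q\|_2^2)\le1-\lambda/2\le(1-\lambda/4)^2.$$
So the prescribed mean lies in the convex hull of $\mathcal N$. Clearly $|Z|\le B$.

Since $(g\cdot q)^2\le1$ and $\mathbb E(g\cdot q)^2\ge\lambda$, a query is used with probability at least $\lambda/2$. Each round therefore ends the call with conditional probability at least $\gamma\lambda/2=\lambda^2/16$.

The perturbed value lies in $[-A,A]$ and the noise has mean zero, so $\mathbb E[A(2b-1)\mid q]=w\cdot q$. Consider the process that equals $g\cdot w$ until the call ends and $Z$ afterwards. When a query $q$ is used, its next value has conditional mean
$$(g\cdot q)(w\cdot q)+\big(g-(g\cdot q)q\big)\cdot w=g\cdot w.$$
The process is thus a bounded martingale starting at $w_i$, and $\mathbb EZ=w_i$.

(ii) Exactly $\lfloor n/l^2\rfloor$ windows have length at least $l$. Hence
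$$\mathbb EX/n=\sum_{l\le\sqrt n}\mathbb E[Z\mathbf 1\{\zeta=l\}].$$
This differs from $w_i$ by at most $B\,\mathbb P(\zeta>\sqrt n)=O(n^{-1/2})$.

For $l\le\sqrt n$ we have $n/\lfloor n/l^2\rfloor\le2l^2$. So the contribution of a window is at most $2B\zeta^2+1$ in absolute value, and its sixteenth moment is $O(1)$ by (i). The $n$ contributions are independent. In the expansion of $\mathbb E(X-\mathbb EX)^{16}$, a term vanishes unless every index in it occurs at least twice. There are $O(n^8)$ remaining terms, each $O(1)$ by Hölder's inequality. Together with the bound on the bias, this proves (ii).

(iii) The increments $Y$ of the counter $Q$ are i.i.d., with $|Y|\le H$, $\mathbb EY^2\ge1$ and mean $\mu=w_i-c$. By symmetry assume $\mu\ge0$, and put $\alpha=2\mu/H^2$. Hoeffding's lemma gives $\mathbb Ee^{-\alpha Y}\le e^{-\alpha\mu+\alpha^2H^2/2}=1$. So $e^{-\alpha Q}$ is a nonnegative supermartingale, and $Q$ reaches $-N$ or less with probability at most $e^{-\alpha N}$.

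While $|Q|<N$, each increment raises $(Q+N)^2$ in expectation by $2(Q+N)\mu+\mathbb EY^2\ge1$. This quantity never exceeds $(2N+H)^2$, so the expected number of increments is $O(N^2)$. Given the past, each increment takes at most $16/\lambda^2$ rounds in expectation. ∎

### F Proof of Lemma 5

The argument follows the fine-to-coarse recovery of [10]. Fix a coordinate $i$. Call level $j$ *good* if its unreduced sum satisfies $|X/n-w_i|\le2^{-j}/16$. By Lemma 4(ii) and Markov's inequality, it is bad with probability
$$O(n^{-8}2^{16j})=O(m^{-8})=O(4^{j-k}).$$

Let $\eta_j$ be the distance from $y_i$ to $w_i$ on the circle $\mathbb R/2^{-j}\mathbb Z$ after level $j$. The two candidates at that level are antipodal, so the chosen one is within $2^{-j}/4$ of $X/n$. Whatever happened earlier, a good level therefore gives $\eta_j\le\frac5{16}2^{-j}$.

Now suppose that $\eta_{j+1}\le\frac5{16}2^{-j-1}$ and that level $j$ is good. One candidate is at distance $\eta_{j+1}$ from $w_i$. Its distance from $X/n$ is at most $(\frac5{32}+\frac1{16})2^{-j}<2^{-j}/4$, so it is chosen and $\eta_j=\eta_{j+1}$.

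By induction, if levels $j,j-1,\dots,0$ are all good, then $\eta_0\le2^{-j}$. So $\eta_0\le2^{-k}$ if no level is bad, and $\eta_0\le2^{1-j}$ if $j$ is the smallest bad level. Consequently
$$\mathbb E\eta_0\le2^{-k}+\sum_{j=0}^k2^{1-j}\,O(4^{j-k})=O(2^{-k}).$$

Finally, $|x_i-w_i|\le\frac34$ and $\eta_0=\min(|x_i-w_i|,\,1-|x_i-w_i|)$. Hence $|x_i-w_i|\le3\eta_0$. Summing over the coordinates proves the lemma. ∎

### G Online versus batch (proof of Corollary 1)

If the error is at most $L/\sqrt T$, Theorem 1(a) gives $cT^{-1/3}S^{-1/(3d+3)}\le LT^{-1/2}$. Thus $S\ge(c/L)^{3d+3}T^{(d+1)/2}$, which is the first claim.

For the second claim, run *Rebuild*$(k)$ once, with the largest $k$ for which it fits in $T$ rounds. If there is no such $k$, then $T=O(1)$ and we output $0$. Otherwise (4) gives $2^k=\Theta(\sqrt T)$. By Lemma 5 the output has expected error $O(T^{-1/2})$, and by Lemma 6 the procedure uses $O(T^{d/2})$ states. ∎
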